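# How many ground truths are needed to learn the best linear estimator when unpaired data are available?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning the linear minimum mean squared error (LMMSE) estimator of a linear inverse problem from parameter-data pairs takes a number of pairs proportional to the dimension $M$ of the data. We investigate how many of these samples must actually contain the parameter. The prior is fixed, while the forward operator and the noise distribution are unknown. If some nonzero linear functional of the parameter is Gaussian, then order $M$ pairs remain necessary. Otherwise, order $\ln M$ pairs and order $M$ unpaired data samples suffice, and both orders are optimal. Only a fourth moment bound and a lower bound on the LMMSE error are required. For a scalar parameter, sub-Gaussian distributions, and unlimited unpaired data, we also determine the exact constant in front of $\ln M$.

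2020 Mathematics Subject Classification. 62J05, 62H12, 62C20, 60E10

## 1 Introduction

In the statistical model of a linear inverse problem, a parameter $X\in\mathbb R^N$ is to be reconstructed from data
$$Y=AX+Z\in\mathbb R^M. \tag{1}$$
The parameter and the noise $Z$ are independent, have mean zero, and have invertible covariance matrices. Among linear maps, $\mathrm{MSE}(f)=\mathbb E|f(Y)-X|^2$ is minimized by the LMMSE estimator $f_*(Y)=C_{XY}C_{YY}^{-1}Y$. The minimum is $\operatorname{tr}C_{EE}$, where $E=X-f_*(Y)$. Holler [14] asked how many independent pairs $(X_i,Y_i)$ are needed to learn a linear estimator $\hat f$ such that
$$\mathrm{MSE}(\hat f)\le(1+\varepsilon)\operatorname{tr}C_{EE} \tag{2}$$
with probability at least $1-\delta$. For Gaussian $X$ and $Z$, he found that least squares needs $\lceil M/\varepsilon\rceil+M+1$ pairs to satisfy (2) in expectation. He also proved corresponding tail bounds under sub-Gaussian conditions.

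The two halves of a pair rarely have the same price: $Y_i$ is an ordinary measurement, whereas $X_i$ is a ground truth. Suppose therefore that, besides $n$ pairs, we have $m$ unpaired samples of $Y$. As in the asymptotic results of [14], we fix $N$ and let $M$ grow. The law of $X$ is fixed and may be used by the learner. Both $A$ and the law of $Z$ are unknown.

**Question 1 (Order of growth).** How must $n$ and $m$ grow with $M$ so that (2) can be guaranteed with probability at least $1-\delta$?

**Question 2 (Exact number of pairs).** If unpaired data are unlimited, what is the smallest sufficient $n$, up to a factor $1+o(1)$ as $M\to\infty$?

### 1.1 Priors with a Gaussian direction

We say that $X$ has a *Gaussian direction* if $v^\top X$ is Gaussian for some $v\neq0$. For such priors and small $\varepsilon$, order $M/\varepsilon$ pairs are necessary even if the law of $Y$ is known. For every prior, the total number $n+m$ of samples must be at least of this order; see Theorem 3.1.

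### 1.2 The general model

Our main result, Theorem 5.5, shows that a Gaussian direction is the only obstruction to an exponential saving in pairs. If $X$ has none, then
$$n=O(\ln M)\qquad\text{and}\qquad m=O(M) \tag{3}$$
suffice. By Theorem 3.1, neither order can be improved. We assume that $X$ and $Z$ have bounded kurtosis and that $\operatorname{tr}C_{EE}$ is at least a fixed fraction of $\operatorname{tr}C_{XX}$. The forward operator need not be sparse, and the entries of the noise may depend on each other arbitrarily.

The proof starts from Cramér's decomposition theorem, by which every direction of the data that carries signal is non-Gaussian. This alone is not enough, because the noise can make all directions non-Gaussian. We therefore condition on a weak Gaussian observation of the data. This barely affects $X$, but it suppresses the collective non-Gaussian effects of the noise. As a consequence, any data law is compatible with only polynomially many essentially different forward operators (Theorem 4.3). A minimax argument finds such a list of candidates from $O(M)$ unpaired samples, and the pairs select one of them.

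The constants in (3) come from compactness arguments and are not explicit. We do not claim that the learner is computationally efficient.

### 1.3 The scalar sub-Gaussian model

We answer Question 2 for a non-Gaussian scalar $X$ of unit variance, assuming that $X$ and $C_{ZZ}^{-1/2}Z$ are $\rho$-sub-Gaussian. By Theorem 6.3, the smallest sufficient number of pairs is
$$(1+o(1))\frac{\ln M}{I_\rho(\varepsilon)},\qquad I_\rho(\varepsilon):=\inf_\zeta \mathrm I\big(X;\sqrt\varepsilon X+\zeta\big). \tag{4}$$
Here $\mathrm I$ denotes mutual information, and $\zeta$ ranges over the centered $\rho$-sub-Gaussian variables of unit variance that are independent of $X$. We have $I_\rho(\varepsilon)\sim\varepsilon/2$ as $\varepsilon\to0$. Thus, for small $\varepsilon$, the Gaussian benchmark $M/\varepsilon$ turns into $2\ln M/\varepsilon$ for every such prior.

### 1.4 Related work

Sample bounds for learning linear reconstruction maps are also given in [1, 5], where the training data contain ground truths. In well-specified linear regression, least squares is minimax even if the design distribution is known [19]. Under misspecification, unlabeled data can reduce the asymptotic variance [2, 7]. These regression results do not use the independence in (1), without which (3) fails; see Remark 3.2.

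Schölkopf et al. [21] proposed that unlabeled data should help when a cause is predicted from its effect. This has been quantified for parametric models [27], and identifiable mixtures are a classical example [6]. Our model is nonparametric, and the law of $Y$ does not identify $A$. The difference between a known marginal and a finite unlabeled sample is discussed in [12].

The closest earlier setting is non-Gaussian component analysis [4, 13, 24]. There the noise is Gaussian, so unpaired data determine the relevant subspace. Theorem 5.5 removes the Gaussian assumption on the noise, at the unavoidable price of order $\ln M$ pairs.

Several ingredients of our proofs are borrowed. Conditioning on a Gaussian observation is Eldan's stochastic localization, which is used to reduce correlations in [10, 11]. Contracting a tensor with a Gaussian vector is a device from tensor decomposition [18]. Minimax tests for convex hypotheses go back to Le Cam and Birgé [3], and we combine them with multiplicative weights [16]. Zeros of characteristic functions are a classical tool for studying convolution factors [15], and worst-case noise problems like that in (4) appear in [22].

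### 1.5 Outline

Section 2 fixes the setting and collects standard tools. Section 3 contains the lower bounds. In Section 4, we bound the number of forward operators that are compatible with a data law. Section 5 proves (3), and Section 6 proves (4).

## 2 Preliminaries

We write $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$ for the Euclidean, spectral, and Frobenius norms, and $\preceq$ for the Loewner order. We abbreviate $Ph=\int h\,dP$ and let $\mathrm{TV}(P,Q)=\sup_{0\le h\le1}(Ph-Qh)$; continuous $h$ suffice in this supremum. The letter $G$ denotes a standard Gaussian variable or vector that is independent of everything else, and $c$ denotes absolute constants. Point masses count as Gaussian laws.

### 2.1 Models and learners

A centered random vector $S$ has *kurtosis at most* $\kappa$ if $\mathbb E(u^\top S)^4\le\kappa(\mathbb E(u^\top S)^2)^2$ for all $u$. For $\kappa\ge3$, this property is preserved by linear maps and by independent sums. We fix $\kappa\ge3$, $\sigma\in(0,1/2]$, and a parameter $X$ with kurtosis at most $\kappa$. We set $X_0=C_{XX}^{-1/2}X$.

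A *model* consists of a matrix $A$ and a law of $Z$. The class $\mathcal M_M$ contains all models with data dimension $M$ for which $Z$ has kurtosis at most $\kappa$ and $\operatorname{tr}C_{EE}\ge\sigma\operatorname{tr}C_{XX}$.

A *learner* is a possibly randomized map from $n$ pairs and $m$ unpaired samples, all independent, to a linear estimator. For $m=\infty$, the learner receives the law of $Y$. We say that $(n,m)$ *suffices* for a class if one learner achieves (2) with probability at least $1-\delta$ for each model in the class. By orthogonality, every linear $f$ satisfies
$$\mathrm{MSE}(f)=\operatorname{tr}C_{EE}+\mathbb E|f(Y)-f_*(Y)|^2. \tag{5}$$

### 2.2 Standard tools

We use the following results.

- **(T1) Cramér's theorem** [8]. If a sum of two independent real variables is Gaussian, then both are Gaussian.
- **(T2) Gaussian matrix series** [25, Theorem 4.1.1]. For symmetric $D_i\in\mathbb R^{M\times M}$, we have $\mathbb E\|\sum_iG_iD_i\|\le(2\|\sum_iD_i^2\|\ln(2M))^{1/2}$.
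- **(T3) Sudakov's inequality** [26, Section 7.4]. A bounded set $\mathcal D\subset\mathbb R^M$ with $\mathbb E\sup_{b\in\mathcal D}b^\top G\le w$ can be covered by $\exp(cw^2/\tau^2)$ balls of radius $\tau$.
- **(T4) Minimax theorem** [23]. Let $\Phi(P,h)$ be affine in each argument. Let $h$ range over a convex set and $P$ over a compact convex set, and let $\Phi$ be continuous in $P$. Then $\min_P\sup_h\Phi=\sup_h\min_P\Phi$.
- **(T5) Uniform convergence on half-spaces** [26, Section 8.3, combined with the bounded differences inequality]. Given $c\alpha^{-2}(M+\ln(1/\delta))$ samples in $\mathbb R^M$, with probability at least $1-\delta$, the empirical measure of every open half-space is within $\alpha$ of its probability.
- **(T6) Median of means** [17, Theorem 2]. Let $0<r\le1$. The mean of a variable with variance at most $\kappa$ can be estimated to within $r$, with probability at least $1-\delta$, from $c\kappa r^{-2}\ln(2/\delta)$ samples.
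- **(T7) Fano's inequality** [20]. If $P_1,\dots,P_J$ give probability at least $1-\delta$ to respective pairwise disjoint events, then $(1-\delta)\ln J\le\ln2+\max_j\mathrm{KL}(P_j\|R)$ for every probability measure $R$.

From [20] we also take Pinsker's inequality $\mathrm{TV}^2\le\mathrm{KL}/2$, the bound $\mathrm I(S;S+G)\le\frac12\ln(1+\mathbb ES^2)$, and the Donsker–Varadhan formula $\mathrm{KL}(P\|R)=\sup_h(Ph-\ln Re^h)$, in which bounded Lipschitz $h$ suffice.

## 3 Lower bounds

**Theorem 3.1 (Necessary numbers of samples).** *Let $\chi=\operatorname{tr}C_{XX}/\lambda_{\min}(C_{XX})$ and $0<\varepsilon\le1/(10\chi)$. Suppose that $(n,m)$ suffices for $\mathcal M_M$, where $m\le\infty$. Then*
$$n+m\ge\frac{(1-\delta)M/8-\ln2}{5\chi\varepsilon}\qquad\text{and}\qquad n\ge\frac{(1-\delta)\ln M-\ln2}{5\chi\varepsilon}.$$
*If $X$ has a Gaussian direction, then the first bound holds with $n$ in place of $n+m$.*

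*Proof.* Let $S=v^\top X$ have unit variance, and choose it to be Gaussian if possible. Set $\ell=C_{XX}v$ and $s=5\chi\varepsilon\le1/2$. Then $\lambda_{\min}(C_{XX})\le|\ell|^2\le\operatorname{tr}C_{XX}$.

We use models $Y=aS+Z$ with $|a|^2=s$ and $C_{ZZ}=\mathrm{Id}-aa^\top$. They satisfy $C_{YY}=\mathrm{Id}$, $f_*(Y)=\ell a^\top Y$, and $\operatorname{tr}C_{EE}\ge\frac12\operatorname{tr}C_{XX}$. By (5), an estimator $\Theta^\top Y$ that satisfies (2) obeys
$$\|\Theta-a\ell^\top\|_F^2\le\varepsilon\operatorname{tr}C_{XX}\le s|\ell|^2/5 .$$
Hence no estimator satisfies (2) for two vectors $a,a'$ with $|a-a'|^2\ge s$.

First, let $Z$ be Gaussian. By the Gilbert–Varshamov bound, $\{\pm\sqrt{s/M}\}^M$ contains at least $e^{M/8}$ vectors with pairwise squared distances at least $s$. The divergence of the law of $(X,Y)$ from that of $(X,G)$ is $-\frac12\ln(1-s)\le s$, and an unpaired sample contributes no more than a pair. Thus (T7) gives the first bound. If $S$ is Gaussian, then $Y$ is standard Gaussian for every $a$, so unpaired data contribute nothing. This gives the last claim.

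Second, let $S_1,\dots,S_M$ be independent copies of $S$, and let $Y_k=\sqrt s\,S_k+\sqrt{1-s}\,G_k$. In the $j$th model we take $S_j=S$, take the other copies independent of $X$, and let $a=\sqrt s\,e_j$. These $M$ models belong to $\mathcal M_M$ and have the same data law. The divergence of the law of $(X,Y)$ from the product of its marginals is $\mathrm I(S;Y_j)\le-\frac12\ln(1-s)\le s$. Now (T7) gives the second bound. ∎

**Remark 3.2 (The role of independence).** Suppose that $Z$ is only required to be uncorrelated with $X$. Then, for small $\varepsilon$, order $M/\varepsilon$ pairs are necessary for every scalar prior, even for $m=\infty$. To see this, write $X=h(S)$ with $h$ nondecreasing and $S$ standard Gaussian, and use the first construction with this $S$. Then $Y$ is standard Gaussian and $f_*(Y)=\ell a^\top Y$ with $\ell=\mathbb E[Sh(S)]>0$. The same argument applies with $s=5\varepsilon\,\mathbb EX^2/\ell^2$.

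## 4 Forward operators that are compatible with the data

For $B\in\mathbb R^{M\times N}$ with $\|B\|\le1$, let $\mathcal P_B$ be the set of laws of $BX_0+Z'$, where $Z'$ is independent of $X_0$ and $BB^\top+\mathbb E[Z'Z'^\top]\preceq\mathrm{Id}$. This set is nonempty, convex, and weakly compact.

Throughout this section, $W$ is a random vector with an arbitrary law $Q$ such that $\mathbb E[WW^\top]\preceq\mathrm{Id}$. We call $B$ *$\beta$-compatible* with $Q$ if $\mathrm{TV}(P,Q)\le\beta$ for some $P\in\mathcal P_B$.

### 4.1 Conditioning on a weak observation

Let $\xi_t=tW+\mathsf B_t$, where $\mathsf B$ is an independent Brownian motion. For $t>0$, define
$$\psi(t,y)=\ln\int e^{y^\top w-t|w|^2/2}\,Q(dw),\qquad H(t,y)=\nabla^2\psi(t,y).$$
Derivatives without further specification are taken in $y$. By Bayes' formula, $\nabla\psi$ and $H$ are the conditional mean and covariance matrix of $W$ given $\xi_t=y$. The process $\tilde{\mathsf B}_t=\xi_t-\int_0^t\nabla\psi(s,\xi_s)\,ds$ is a Brownian motion; see [10].

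Since $H$ can have large eigenvalues, we truncate it. For $L>0$, let
$$R=(L\,\mathrm{Id}+H)^{-1},\qquad\Gamma=L\,\mathrm{Id}-L^2R,\qquad V=\sum_{i=1}^M(\partial_i\Gamma)^2 .$$
Then $\Gamma\succeq0$ and $0\preceq H-\Gamma\preceq H^2/L$. Given $t_0>0$, we let $\bar{\mathbb E}$ denote the expectation of a function evaluated at $(T,\xi_T)$, where $T$ is independent and uniformly distributed on $[t_0,2t_0]$.

**Lemma 4.1 (Regularity of the conditional covariance).** *We have*
$$\bar{\mathbb E}[H-\Gamma]\preceq\frac{1}{Lt_0}\,\mathrm{Id}\qquad\text{and}\qquad\bar{\mathbb E}[V]\preceq\frac{L}{t_0}\,\mathrm{Id}.$$

*Proof.* We differentiate the identity $\partial_t\psi=-\frac12(\Delta\psi+|\nabla\psi|^2)$ twice and apply Itô's formula. Along $(t,\xi_t)$, this yields
$$dH=\sum_i\partial_iH\,d\tilde{\mathsf B}_i-H^2dt,$$
$$d\Gamma=\sum_i\partial_i\Gamma\,d\tilde{\mathsf B}_i-L^2\Big(RH^2R+\sum_iR(\partial_iH)R(\partial_iH)R\Big)dt .$$
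Since $\partial_i\Gamma=L^2R(\partial_iH)R$ and $R^2\preceq R/L$, the drift of $\Gamma$ is at most $-V/L$.

Fix a unit vector $u$, and subtract from $u^\top Hu$ and $u^\top\Gamma u$ their drifts integrated from $t_0$. The results are nonnegative local martingales, and hence supermartingales. Their means at $t_0$ are at most $\mathbb E(u^\top W)^2\le1$. Consequently,
$$\mathbb E\int_{t_0}^{2t_0}u^\top H^2u\,dt\le1\qquad\text{and}\qquad\mathbb E\int_{t_0}^{2t_0}u^\top Vu\,dt\le L .$$
Both claims follow. ∎

Next, we show that the conditional variance cannot be nearly constant along a direction that carries signal.

**Lemma 4.2 (Signal survives the conditioning).** *Assume that $X$ has no Gaussian direction, and let $\tau\in(0,1)$. There are $\beta,t_0,\eta\in(0,1)$, depending only on $\tau$ and the law of $X$, with the following property. If $B$ is $\beta$-compatible with $Q$, $|u|=1$, and $|B^\top u|\ge\tau$, then, for every $L>0$,*
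$$\bar{\mathbb E}\big[u^\top(H-\Gamma)u+|u^\top(\partial_u\Gamma)u|\big]\ge3\eta .$$

*Proof.* **Choice of the constants.** Let $d$ be the Lévy metric, which metrizes weak convergence and is dominated by $\mathrm{TV}$. Let $\mathcal F$ be the set of laws of $v^\top X_0+\zeta$, where $\tau\le|v|\le1$ and $\zeta$ is any independent real variable. This set is closed: along a convergent sequence the variables $\zeta$ are tight, so we can pass to a subsequence on which both $v$ and $\zeta$ converge. By (T1), $\mathcal F$ contains no Gaussian law.

The Gaussian laws with second moment at most $4$ form a compact set. Hence there is $\beta\in(0,1/2)$ such that the compact set
$$\mathcal K=\Big\{\nu:\ \int s^2\,\nu(ds)\le4,\ \ d(\nu,\mathcal F)\le12\beta\Big\}$$
contains no Gaussian law. We set $t_0=2\beta^2/N$.

For a law $\nu$ on $\mathbb R$, let $p_{\nu,t}$ be the density of $tS+\sqrt t\,G$ with $S\sim\nu$. Define
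$$h_{\nu,t}(x)=\frac{d^2}{dx^2}\ln\int e^{xs-ts^2/2}\nu(ds),\qquad \Omega(\nu,t)=\min_{|x|\le1}p_{\nu,t}(x)\cdot\min_{a\in\mathbb R}\int_{-1}^1|h_{\nu,t}(x)-a|\,dx .$$
The functions $p$ and $h$ are jointly continuous in $(\nu,t,x)$ for $t>0$, so $\Omega$ is continuous. If $\Omega(\nu,t)=0$, then $e^{-ts^2/2}\nu(ds)$ has a quadratic log-Laplace transform on $[-1,1]$, which forces $\nu$ to be Gaussian. Thus $\Omega\ge6\eta$ on $\mathcal K\times[t_0,2t_0]$ for some $\eta\in(0,1)$.

Every $C^1$ function $g$ satisfies $\int_{-1}^1|g-g(0)|\le\int_{-1}^1|g'|$. Therefore
$$\int\big(|h_{\nu,t}-g|+|g'|\big)\,p_{\nu,t}\,dx\ge6\eta\qquad\text{for }(\nu,t)\in\mathcal K\times[t_0,2t_0]. \tag{6}$$

**The conditional law often lies in $\mathcal K$.** Fix $t\in[t_0,2t_0]$, and let $U$ be the span of $u$ and the range of $B$. Let $\xi'$ and $\xi''$ be the orthogonal projections of $\xi_t$ onto $U\cap u^\perp$ and $U^\perp$. Let $\nu$ be the conditional law of $u^\top W$ given $(\xi',\xi'')$, and let $\nu_Q$ be its conditional law given $\xi''$ alone. Then
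$$\mathbb E\,\mathrm{KL}(\nu\|\nu_Q)=\mathrm I(u^\top W;\xi'\mid\xi'')\le\mathrm I(W;\xi')\le Nt/2\le2\beta^2 .$$
The second relation holds because $\xi'$ and $\xi''$ are independent given $W$. The third follows by comparing the law of $\xi'$ given $W$ with the centered Gaussian law of the same covariance, since $\dim(U\cap u^\perp)\le N$. Pinsker's inequality gives $\mathbb E\,\mathrm{TV}(\nu,\nu_Q)\le\beta$.

Choose $P\in\mathcal P_B$ with $\mathrm{TV}(P,Q)\le\beta$. For every value of $\xi''$, define $\nu_P$ by Bayes' formula in the same way as $\nu_Q$, with $P$ in place of $Q$. Under $P$, the vector $X_0$ is independent of $(Z',\xi'')$, because $U^\perp$ is orthogonal to the range of $B$. Hence $\nu_P\in\mathcal F$.

The joint laws of $(u^\top W,\xi'')$ under $P$ and $Q$ differ by at most $\beta$ in total variation, and so do the laws of $\xi''$. By the triangle inequality, $\mathbb E\,\mathrm{TV}(\nu_Q,\nu_P)\le2\beta$ under $Q$. It follows that $\mathbb E\,d(\nu,\mathcal F)\le3\beta$. Moreover, $\mathbb E\int s^2\nu(ds)\le1$. Two applications of Markov's inequality give $\mathbb P(\nu\in\mathcal K)\ge1/2$.

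**Conclusion.** Given $y=\xi'+\xi''$, the remaining coordinate $u^\top\xi_t$ has density $p_{\nu,t}$, and $u^\top H(t,y+xu)u=h_{\nu,t}(x)$. We apply (6) to $g(x)=u^\top\Gamma(t,y+xu)u$ and average over $y$ and $t$. ∎

### 4.2 The covering bound

**Theorem 4.3 (Few compatible forward operators).** *Assume that $X$ has no Gaussian direction, and let $\tau\in(0,1)$. There are $\beta\in(0,1)$ and $K_0$, depending only on $\tau$ and the law of $X$, such that the following holds for every $M$ and $Q$. The columns of all matrices that are $\beta$-compatible with $Q$ can be covered by $(2M)^{K_0}$ balls of radius $2\tau$.*

*Proof.* Take $\beta,t_0,\eta$ from Lemma 4.2, and set $L=1/(\eta t_0)$ and $\Lambda=(2L/(\eta t_0))^2$. Let $\Pi=\Pi(t,y)$ be the spectral projector of $V(t,y)$ for the interval $[0,\Lambda]$. We define the seminorm
$$q(u)=\bar{\mathbb E}\,\|\Pi(\partial_u\Gamma)\Pi\|,$$
which depends on $Q$ but not on any forward operator. Since $\sum_i(\Pi(\partial_i\Gamma)\Pi)^2\preceq\Pi V\Pi\preceq\Lambda\,\mathrm{Id}$, (T2) and Fubini's theorem give
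$$\mathbb E\,q(G)\le\sqrt{2\Lambda\ln(2M)}. \tag{7}$$

Let $B$ be $\beta$-compatible, let $u$ be a unit vector with $|B^\top u|\ge\tau$, and write $D=\partial_u\Gamma$. By Lemmas 4.1 and 4.2, $\bar{\mathbb E}|u^\top Du|\ge2\eta$. Furthermore,
$$|u^\top Du-u^\top\Pi D\Pi u|\le|u-\Pi u|\,\big(|Du|+|D\Pi u|\big)\le\frac{2\,u^\top Vu}{\sqrt\Lambda}.$$
The last relation uses $D^2\preceq V$ and $\Lambda|u-\Pi u|^2\le u^\top Vu$. By Lemma 4.1, the right-hand side has mean at most $\eta$. Hence $q(u)\ge\eta$.

Since $\|B\|\le1$, we conclude that every column $b$ of $B$ satisfies
$$b^\top u\le|B^\top u|\le\tau|u|+q(u)/\eta\qquad\text{for all }u\in\mathbb R^M .$$
Let $\mathcal D$ be the compact convex set with support function $q/\eta$. Support functions add under Minkowski sums, so $b$ lies within distance $\tau$ of $\mathcal D$. By (7) and (T3), $\mathcal D$ can be covered by $(2M)^{K_0}$ balls of radius $\tau$, where $K_0=2c\Lambda/(\eta\tau)^2$. ∎

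## 5 Upper bounds

### 5.1 The unpaired samples

We first whiten the data by a minimum distance estimate in the sense of [9].

**Lemma 5.1 (Whitening).** *Let $Y$ have kurtosis at most $\kappa$, and let $\tau\in(0,1)$. From $K_1(M+\ln(1/\delta))$ samples of $Y$, where $K_1=K_1(\kappa,\tau)$, one can compute $\hat C$ such that $C_{YY}\preceq\hat C\preceq(1+\tau)C_{YY}$ with probability at least $1-\delta$.*

*Proof.* On the event in (T5), there is a centered vector $\hat Y$ with kurtosis at most $\kappa$ whose half-space probabilities are within $\alpha$ of the empirical ones, since $Y$ itself qualifies. Choose any such $\hat Y$. For fixed $u$, let $v$ and $\hat v$ be the variances of $u^\top Y$ and $u^\top\hat Y$. Integrating the difference of the tails of their squares gives
$$|v-\hat v|\le\int_0^\infty\min\Big\{4\alpha,\ \frac{\kappa\max(v,\hat v)^2}{x^2}\Big\}dx=\theta\max(v,\hat v),\qquad\theta=4\sqrt{\alpha\kappa}.$$
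We choose $\alpha$ such that $1-\theta=(1+\tau)^{-1/2}$ and set $\hat C=C_{\hat Y\hat Y}/(1-\theta)$. ∎

Theorem 4.3 cannot be applied to an estimate of the data law, because $O(M)$ samples do not determine this law in total variation. We use the convexity of the sets $\mathcal P_B$ instead.

For the rest of this subsection, assume that $X$ has no Gaussian direction, and let $\tau,\beta,K_0$ be as in Theorem 4.3. We call a set of matrices *small* if all their columns can be covered by $(2M)^{K_0}$ balls of radius $2\tau$.

**Lemma 5.2 (Simultaneous tests).** *Let $\mathcal H$ be a finite set of matrices $B$ with $\|B\|\le1$. Let $\pi$ be a probability vector on $\mathcal H$ that gives mass less than $1/2$ to every small set. Then there are continuous functions $g_B\colon\mathbb R^M\to[-2,2]$ such that*
$$Pg_B\ge0\ \ \text{for all }B\in\mathcal H,\ P\in\mathcal P_B,\qquad\text{and}\qquad\sum_B\pi_Bg_B(w)\le-\beta/2\ \ \text{for all }w .$$

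*Proof.* For $P=(P_B)\in\prod_B\mathcal P_B$ and continuous $h_B\colon\mathbb R^M\to[0,1]$, let $Q=\sum_B\pi_BP_B$, $\bar h=\sum_B\pi_Bh_B$, and
$$\Phi(P,h)=\sum_B\pi_BP_B(h_B-\bar h)=\sum_B\pi_B(P_Bh_B-Qh_B).$$
The second moment matrix of $Q$ is at most $\mathrm{Id}$. By Theorem 4.3, the set $\{B:\mathrm{TV}(P_B,Q)\le\beta\}$ is small. Hence
$$\sup_h\Phi(P,h)=\sum_B\pi_B\mathrm{TV}(P_B,Q)>\beta/2\qquad\text{for every }P.$$
By (T4), a single $h$ satisfies $\min_P\Phi(P,h)\ge\beta/2$. In other words, the numbers $a_B=\min_{P_B\in\mathcal P_B}P_B(h_B-\bar h)\in[-1,1]$ satisfy $\sum_B\pi_Ba_B\ge\beta/2$. The functions $g_B=h_B-\bar h-a_B$ have the required properties. ∎

**Proposition 5.3 (A list of candidates).** *Let $W=BX_0+Z'$, where $Z'$ is centered and independent of $X_0$, and $C_{WW}\preceq\mathrm{Id}$. There is $K_2$, depending only on $\tau$ and the law of $X$, such that the following holds. From $m=\lceil K_2(M+\ln(1/\delta))\rceil$ samples of $W$ one can compute a set $\mathcal N$ of at most $m(2M)^{K_0}$ points such that, with probability at least $1-\delta$, every column of $B$ is within $6\tau$ of $\mathcal N$.*

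*Proof.* **Discretization.** Let $\lambda=\beta/48$ and $r=\min(\tau,\lambda)$. Let $\mathcal H$ be an $r$-net, in the Frobenius norm, inside the set of matrices of spectral norm at most $1/2$. We can take $\#\mathcal H\le(1+\sqrt N/r)^{MN}$. Let $B^*\in\mathcal H$ be closest to $B/2$.

We replace each sample by $W'=(W+G)/2$. The law of $B^*X_0+(Z'+G)/2$ belongs to $\mathcal P_{B^*}$. By conditioning on $(X_0,Z')$ and using Pinsker's inequality, we see that its total variation distance from the law of $W'$ is at most $\mathbb E|(B/2-B^*)X_0|\le\lambda$.

**The procedure.** We give every member of $\mathcal H$ weight one and perform $m$ rounds, stopping early if all weights vanish. Each round is of one of two types.

1. If some small set carries at least half of the total weight, we record this set and reset its weights to zero.
2. Otherwise, we apply Lemma 5.2 to the normalized weights, take a fresh sample $W'$, and multiply the weight of each $B'\in\mathcal H$ by $1+\lambda g_{B'}(W')$.

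In either case, the total weight is multiplied by at most $1-\lambda\beta/2\le e^{-24\lambda^2}$.

**The matrix $B^*$ is recorded.** In a round of the second type, conditionally on the past, $\mathbb Eg_{B^*}(W')\ge-4\lambda$. Since $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$, we obtain
$$\mathbb E\big(1+\lambda g_{B^*}(W')\big)^{-1}\le1+12\lambda^2 .$$
Let $F$ be the product of the factors $1+\lambda g_{B^*}(W')$ over all rounds of the second type. Then $\mathbb EF^{-1}\le e^{12\lambda^2m}$. If $B^*$ is never recorded, then $F$ is its final weight, so $F\le\#\mathcal H\,e^{-24\lambda^2m}$. By Markov's inequality, this event has probability at most $\#\mathcal H\,e^{-12\lambda^2m}$, which is at most $\delta$ for suitable $K_2$.

Finally, we cover the columns of each recorded set by $(2M)^{K_0}$ balls of radius $2\tau$, and let $\mathcal N$ consist of all centers multiplied by two. If $B^*$ is recorded, then each column of $B/2$ is within $3\tau$ of a center. ∎

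### 5.2 The paired samples

**Lemma 5.4 (Selection).** *Let $W=BX_0+Z'$, where $Z'$ is centered and independent of $X_0$, and $C_{WW}\preceq\mathrm{Id}$. Suppose that every column of $B$ is within $r\le1$ of a given finite set $\mathcal N$. From $c\kappa r^{-2}\ln(2N\#\mathcal N/\delta)$ pairs one can compute $\tilde B$ such that $\|\tilde B-B\|_F\le5r\sqrt N$ with probability at least $1-\delta$.*

*Proof.* Let $b_j$ be the $j$th column of $B$, and let $|u|=1$. The variable $X_{0,j}\,u^\top W$ has mean $u^\top b_j$. By independence and the Cauchy–Schwarz inequality, its second moment is at most $\kappa|B^\top u|^2+\mathbb E(u^\top Z')^2\le\kappa$.

By (T6) and the union bound, we obtain estimates $\hat m_j(u)$ with $|\hat m_j(u)-u^\top b_j|\le r$, simultaneously for all $j$ and all normalized differences $u$ of points in $\mathcal N$. Choose $\tilde b_j\in\mathcal N$ such that $|\hat m_j(u)-u^\top\tilde b_j|\le2r$ for all these $u$. The point $b_j'\in\mathcal N$ closest to $b_j$ is an admissible choice. Taking $u$ parallel to $\tilde b_j-b'_j$ shows that $|\tilde b_j-b_j'|\le4r$. Hence $|\tilde b_j-b_j|\le5r$. ∎

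### 5.3 Main result

**Theorem 5.5 (Answer to Question 1).** *Assume that $X$ has no Gaussian direction, and let $\varepsilon>0$. There is $K$, depending only on $\varepsilon,\kappa,\sigma$, and the law of $X$, such that, for all $M\ge1$ and $\delta\in(0,1)$, the sample sizes*
$$n\ge K\ln(2M/\delta)\qquad\text{and}\qquad m\ge K\big(M+\ln(1/\delta)\big)$$
*suffice for $\mathcal M_M$.*

*Proof.* Choose $\tau\in(0,1/6]$ with $31^2N\tau^2\le\varepsilon\sigma$. We apply Lemma 5.1, Proposition 5.3, and Lemma 5.4 to disjoint sets of samples, each with failure probability $\delta/3$.

The first step yields $\hat C$. Let $W=\hat C^{-1/2}Y$ and $\Sigma=C_{WW}$. Then $(1+\tau)^{-1}\mathrm{Id}\preceq\Sigma\preceq\mathrm{Id}$, and $W=BX_0+Z'$ with $B=\hat C^{-1/2}AC_{XX}^{1/2}$ and $\|B\|\le1$. The second step yields a set $\mathcal N$ for which $\ln\#\mathcal N$ is at most a constant multiple of $\ln(2M/\delta)$. The third step, with $r=6\tau$, yields $\tilde B$ with $\|\tilde B-B\|_F\le30\tau\sqrt N$.

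We return $\hat f(Y)=C_{XX}^{1/2}\tilde B^\top W$. Since $f_*(Y)=C_{XX}^{1/2}B^\top\Sigma^{-1}W$, the identity in (5) gives
$$\mathrm{MSE}(\hat f)-\operatorname{tr}C_{EE}=\big\|\Sigma^{1/2}(\tilde B-\Sigma^{-1}B)C_{XX}^{1/2}\big\|_F^2\le(30\tau\sqrt N+\tau)^2\operatorname{tr}C_{XX}\le\varepsilon\operatorname{tr}C_{EE}.$$
The last relation holds by the choice of $\tau$ and the definition of $\mathcal M_M$. ∎

**Remark 5.6.** The kurtosis of the noise enters only through Lemma 5.1. If $C_{YY}$ is known, then Theorem 5.5 needs only square integrability of the noise.

**Remark 5.7.** For every prior, $O(M)$ pairs suffice without unpaired data: apply Lemma 5.1 to the data halves of some pairs, and apply Lemma 5.4 to a net of the unit ball. Thus, for fixed $\delta$ and $\varepsilon\le1/(10\chi)$, and with at least $K(M+\ln(1/\delta))$ unpaired samples, the smallest sufficient number of pairs is of exact order $M$ if $X$ has a Gaussian direction, and of exact order $\ln M$ otherwise.

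## 6 The exact number of pairs for a scalar parameter

For $\rho\ge1$, let $\mathcal Z_\rho$ be the set of centered laws with unit variance such that $\mathbb Ee^{\lambda\zeta}\le e^{\rho^2\lambda^2/2}$ for all real $\lambda$. This set is weakly compact, contains the standard Gaussian law, and is closed under normalized independent sums.

In this section, $N=1$, and $X$ is non-Gaussian with law in $\mathcal Z_\rho$. The class $\mathcal S_M$ contains all models for which $u^\top C_{ZZ}^{-1/2}Z$ has its law in $\mathcal Z_\rho$ for every unit vector $u$. No lower bound on $C_{EE}$ is imposed. We write
$$W=C_{YY}^{-1/2}Y=bX+Z',\qquad s_0=\varepsilon/(1+\varepsilon).$$
Then $f_*(Y)=b^\top W$ and $C_{EE}=1-|b|^2$. In particular, the zero estimator satisfies (2) if and only if $|b|^2\le s_0$.

### 6.1 Auxiliary results

Let $P_{s,\zeta}$ be the law of $(X,\sqrt sX+\sqrt{1-s}\,\zeta)$, where $\zeta$ is independent of $X$ with law in $\mathcal Z_\rho$. Let $J(s,\zeta)$ be the mutual information of this pair, so that $I_\rho(\varepsilon)=\inf_\zeta J(s_0,\zeta)$.

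**Lemma 6.1 (The information constant).**

i) *We have $J(s,\zeta)\ge I_\rho(\varepsilon)$ for $s\in[s_0,1]$. The infimum of $J(s,\zeta)$ over $\zeta$ and $s\in(s_0,1)$ equals $I_\rho(\varepsilon)$.*

ii) *We have $0<I_\rho(\varepsilon)\le\frac12\ln(1+\varepsilon)$, and $I_\rho(\varepsilon)=\varepsilon/2+O(\varepsilon^{3/2})$ as $\varepsilon\to0$.*

*Proof.* i) Adding independent Gaussian noise lowers the signal-to-noise ratio to $\varepsilon$ without increasing the information. This proves the inequality. Conversely, for $t>0$, the variable
$$(\sqrt\varepsilon X+\zeta)+t(t\sqrt\varepsilon X+G)$$
has signal-to-noise ratio $\varepsilon(1+t^2)>\varepsilon$. The two brackets are independent given $X$, so its information about $X$ is at most $J(s_0,\zeta)+\frac12\ln(1+t^2\varepsilon)$. Now let $t\to0$.

ii) The choice $\zeta=G$ gives the upper bound. For the lower bound, let $S=\sqrt{s_0}X+\sqrt{1-s_0}\,\zeta$, and let $X'$ be an independent copy of $X$. The product $X'S$ has mean zero, unit variance, and exponential tails, uniformly in $\zeta$. Hence the Donsker–Varadhan formula gives, for small $\lambda>0$,
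$$J(s_0,\zeta)\ge\lambda\,\mathbb E[XS]-\ln\mathbb Ee^{\lambda X'S}=\lambda\sqrt{s_0}-\lambda^2/2+O(\lambda^3).$$
Taking $\lambda$ small proves positivity. Taking $\lambda=\sqrt{s_0}$ proves the expansion. ∎

Under sub-Gaussian conditions, the polynomial bound of Theorem 4.3 can be replaced by a linear one.

**Lemma 6.2 (Linearly many candidates).** *Fix a data law, and let $\mathcal B$ be the set of vectors $b$ of all models in $\mathcal S_M$ with this data law. There is $K_3$, depending only on $\rho$ and the law of $X$, such that, for all unit vectors $v$ and all $r>0$,*
$$\#\{b\in\mathcal B:|b^\top v|>r\}\le K_3/r^2\qquad\text{and}\qquad\#\{b\in\mathcal B:|b|>r\}\le24K_3M/r^2 .$$

*Proof.* The function $\phi(z)=\mathbb Ee^{zX}$ is entire and satisfies $|\phi(z)|\le e^{\rho^2|z|^2/2}$. If it had no zero, Hadamard's factorization theorem would show that $X$ is Gaussian. Let $z_0$ be a zero.

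Consider finitely many distinct $b\in\mathcal B$ with $|b^\top v|>r$. After a small perturbation of $v$, the numbers $b^\top v$ are distinct. The entire function $F(z)=\mathbb Ee^{zv^\top W}$ depends only on the data law and has $\phi(zb^\top v)$ as a factor for each $b$. It therefore vanishes at the distinct points $z_0/(b^\top v)$, which have modulus less than $|z_0|/r$. Moreover, $F(0)=1$ and $|F(z)|\le e^{\rho^2|z|^2/2}$. Jensen's formula on the circle of radius $\sqrt e\,|z_0|/r$ gives the first claim with $K_3=e\rho^2|z_0|^2$.

Now let $v$ be uniformly distributed on $\{\pm M^{-1/2}\}^M$. By the Paley–Zygmund inequality, each $b$ with $|b|>r$ satisfies $|b^\top v|>r/\sqrt{2M}$ with probability at least $1/12$. Averaging the first claim over $v$ gives the second. ∎

### 6.2 The asymptotic formula

**Theorem 6.3 (Answer to Question 2).** *Let $\varepsilon>0$ and $\delta\in(0,1)$. Let $n^*(M)$ be the smallest $n$ such that $(n,\infty)$ suffices for $\mathcal S_M$. Then*
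$$\lim_{M\to\infty}\frac{n^*(M)}{\ln M}=\frac1{I_\rho(\varepsilon)} .$$

*Proof.* Write $I=I_\rho(\varepsilon)$ and fix $\gamma\in(0,I/4)$.

**Lower bound.** By Lemma 6.1, we can choose $s\in(s_0,1)$ and $\zeta$ with $J(s,\zeta)<I+\gamma$. Let $(X_k,Y_k)$, $1\le k\le M$, be independent with law $P_{s,\zeta}$. In the $j$th model, the parameter is $X_j$ and the data are $(Y_1,\dots,Y_M)$. These models belong to $\mathcal S_M$ and share their data law.

An estimator $\theta^\top Y$ satisfies (2) in the $j$th model if and only if $|\theta-\sqrt s\,e_j|^2\le\varepsilon(1-s)$, and we have $\varepsilon(1-s)<s$. The mean squared distance from $\theta$ to any $k$ of the points $\sqrt s\,e_j$ is at least $s(1-1/k)$. Hence $\theta$ satisfies (2) in at most $k_0=s/(s-\varepsilon(1-s))$ models.

Let $\mathcal L_n$ be the log-likelihood ratio of $n$ pairs in the $j$th model with respect to the law under which parameter and data are independent. The latter law does not depend on $j$. In the $j$th model, $\mathcal L_n$ is a sum of $n$ independent terms with mean $J(s,\zeta)$, whose common law depends on neither $j$ nor $M$. By a change of measure, the success probability of any learner, averaged over $j$, is at most
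$$\mathbb P\big(\mathcal L_n>n(I+\gamma)\big)+e^{n(I+\gamma)}k_0/M .$$
For $n=\lfloor\ln M/(I+2\gamma)\rfloor$, both terms tend to zero. Thus $\liminf n^*(M)/\ln M\ge1/(I+2\gamma)$.

**Test functions.** The set $\mathcal C$ of all laws $P_{s,\zeta}$ with $s\in[s_0,1]$ is weakly compact. By Lemma 6.1 and the Donsker–Varadhan formula, every $P\in\mathcal C$ admits a bounded Lipschitz function $h$ such that
$$Ph>I-\gamma\qquad\text{and}\qquad\mathbb Ee^{h(X,y)}=1\ \text{ for all }y. \tag{8}$$
The normalization is achieved by subtracting $\ln\mathbb Ee^{h(X,y)}$ from $h$. By Jensen's inequality, this does not decrease the Donsker–Varadhan functional. By compactness, finitely many such functions $h_1,\dots,h_l$ serve all $P\in\mathcal C$. Choose $r>0$ such that $r$ times the Lipschitz constant of each $e^{h_j}$ is at most $\gamma$.

**Screening.** The learner knows $\mathcal B_0=\{b'\in\mathcal B:|b'|^2>s_0\}$, which has $O(M)$ elements by Lemma 6.2. It uses $n_1=\lceil\ln M/(I-4\gamma)\rceil$ pairs and accepts $b'\in\mathcal B_0$ if, for $u=b'/|b'|$ and some $j$,
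$$\frac1{n_1}\sum_{i=1}^{n_1}h_j(X_i,u^\top W_i)\ge I-2\gamma .$$
All limits below are uniform over $\mathcal S_M$.

If the true $b$ lies in $\mathcal B_0$, then the law of $(X,b^\top W/|b|)$ lies in $\mathcal C$. By (8) and Hoeffding's inequality, $b$ is then accepted with probability tending to one.

If $|u^\top b|\le r$, then (8) and the independence of $X$ and $Z'$ give
$$\mathbb Ee^{h_j(X,u^\top W)}\le\mathbb Ee^{h_j(X,u^\top Z')}+\gamma\le e^\gamma .$$
Such a candidate is accepted with probability at most $le^{-n_1(I-3\gamma)}=o(1/M)$. Hence, with probability tending to one, all accepted candidates satisfy $|u^\top b|>r$. By the first bound in Lemma 6.2, there are then at most $K_3/(r^2s_0)$ of them.

**Least squares.** Let $U$ be the span of the accepted candidates, and let $b_U$ be the orthogonal projection of $b$ onto $U$. The learner minimizes the empirical mean squared error of $\theta^\top W$ over $\theta\in U$, using $\lceil\sqrt{\ln M}\rceil$ fresh pairs.

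The vector formed by $X$ and the coordinates of $W$ in $U$ has bounded dimension and bounded kurtosis. By Chebyshev's inequality, the empirical second moment matrix of its whitened version tends to the identity in probability. Thus empirical and true mean squared errors agree up to a factor $1+o(1)$ for all $\theta\in U$. With probability tending to one, it follows that
$$\mathrm{MSE}(\hat f)\le(1+o(1))(1-|b_U|^2).$$

If $|b|^2>s_0$, then $b_U=b$, and (2) holds for large $M$. If $|b|^2\le s_0$, then either $U=\{0\}$ and $\hat f=0$, or $|b_U|>r$. In both cases, $\mathrm{MSE}(\hat f)\le1\le(1+\varepsilon)C_{EE}$ for large $M$.

Therefore $\limsup n^*(M)/\ln M\le1/(I-4\gamma)$. Letting $\gamma\to0$ finishes the proof. ∎
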